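# Homogeneity and backtesting: Unit-free comparisons of risk measure forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A comparative backtest decides whether a bank's internal model forecasts risk better than a standard model, and its verdict should not depend on the monetary unit. This is usually ensured by averaging a scoring function with positively homogeneous score differences. Nolde and Ziegel classified such functions for Value-at-Risk, expectiles and expected shortfall. We extend their classification from homogeneous scoring functions to arbitrary unit-free decision rules, with no assumption of additivity or continuity. Either a single homogeneous score is compatible with every pass that the rule grants, or the rule can pass a strictly dominated model with probability one. The degrees of homogeneity in the first alternative correspond exactly to moment conditions in the second. For rules that respond to accumulating evidence, the failure already occurs on a finite data set. Consequences include a characterization of degree zero, an impossibility result for expected shortfall forecasts of either sign, and a description of forecast dominance up to rescaling.

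**Keywords:** backtesting, positive homogeneity, forecast dominance, Value-at-Risk, expected shortfall, expectiles

## 1 Introduction

In a comparative backtest, a regulator observes the risk forecasts of an internal model and a standard model, together with the realized losses, and decides whether the internal model passes (Fissler et al., 2016). Typically the decision rests on a consistent scoring function. There are many such functions, and they may disagree. A natural way to narrow the choice is to require the same verdict in every monetary unit.

Nolde and Ziegel (2017, Theorems C.1–C.3) pursued this idea for Value-at-Risk (VaR), expectiles, and the pair of VaR and expected shortfall (ES). Within the standard families of strictly consistent scores, they determined all members with positively homogeneous score differences or scores, assuming twice differentiable generating functions in the last two cases. For (VaR, ES) with positive ES forecasts, exactly the degrees $b<1$ occur. Patton et al. (2019) characterized the score of degree zero. Fissler and Ziegel (2019) treated further functionals and symmetries, and Fissler and Ziegel (2021) proved a non-existence result for range VaR.

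These results assume that the comparison is made by averaging a score, and that score differences obey an exact scaling identity. Unit independence requires neither. One may standardize the data before applying an inhomogeneous score, use ranks, combine several tests, or average ratios of scores. Pohle et al. (2026) exhibit defects of the last procedure. The existing classifications say nothing about such rules.

We show that the homogeneous scores govern all of them. Theorem 1 applies to any set of samples on which the internal model passes, assuming only that the set is unit-free. Unless the set lies in the half-space defined by one homogeneous score, the backtest can pass a strictly dominated model almost surely. Theorem 2 determines when this takes the form of Simpson's paradox: the internal model passes in each of finitely many periods, yet on the combined data it loses under every strict score in the standard family. The classification of Nolde and Ziegel follows up to equivalence, under weaker hypotheses (Corollary 1).

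Several ideas come from other fields. Young (1975) derived scoring rules in social choice from stability under merging electorates, and our decisive samples adapt his continuity axiom. Pomatto et al. (2020) and Mu et al. (2024) showed that adding independent noise can turn an ordering of means, or of moment generating functions, into stochastic dominance. Corollary 3 is a multiplicative analogue, and the slowly varying weights in our proof are in their spirit. The passage from pointwise positivity to positive coefficients uses the theorem of Poincaré and Pólya, and resembles the local–global principle of Einsiedler et al. (2003).

Section 2 presents the results, Section 3 illustrates them and their sharpness, and Section 4 discusses their scope. The appendices contain the proofs of the two theorems.

## 2 Unit-free backtesting of risk measures

### 2.1 Preliminaries

Fix a level $\alpha\in(0,1)$. Let each of $A_1,A_2$ be $(0,\infty)$ or $\mathbb R$, with $A_2\subseteq A_1$. VaR and expectile forecasts $r=r_1$ lie in $A=A_1$. Forecasts $r=(r_1,r_2)$ of (VaR, ES) lie in $A=A_1\times A_2$. Losses $x$ are real.

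For the three risk measures, respectively, let $\mathcal S$ be the class of scores

$$S_G(r,x)=(1-\alpha)G(r)+\mathbf 1\{x>r\}\big(G(x)-G(r)\big),\tag{2.1}$$

$$\big|1-\alpha-\mathbf 1\{x>r\}\big|\big(\phi(x)-\phi(r)-\phi'(r)(x-r)\big)-(1-\alpha)\phi(x),\tag{2.2}$$

$$S_G(r_1,x)+H(r_2)+H'(r_2)\big(L(r_1,x)-r_2\big),\qquad L(v,x)=v+\frac{(x-v)^+}{1-\alpha}.\tag{2.3}$$

Here $G$ is increasing, $\phi$ is convex with subgradient $\phi'$, and $H$ is increasing and concave with supergradient $H'$. In (2.2) the terms $\phi(x)$ cancel for $x\le r$, so $\phi$ is needed only on $A_1$.

We call a score *strict* if, respectively, $G$ is strictly increasing, $\phi$ is strictly convex, or $H$ is strictly concave. These are the usual conditions for strict consistency. Scores that differ by a function of $x$ are *equivalent*, and we identify them. Under regularity conditions, which we do not need, all strictly consistent scores have these forms (Gneiting, 2011; Fissler and Ziegel, 2016).

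A *sample* $z$ is a finite list of triples $(r^{(t)},r^{*(t)},x^{(t)})$, each consisting of an internal forecast, a standard forecast and a loss. We write $z+z'$ for concatenation, $n\cdot z$ for $n$ copies of $z$, and $cz$ for the sample with all entries multiplied by $c>0$. Put

$$\Delta_S(z)=\sum_t\big(S(r^{(t)},x^{(t)})-S(r^{*(t)},x^{(t)})\big).$$

Negative values favour the internal model.

We use three families of scores, indexed by a threshold $\theta$. Each has an *order* $d$:

$$\begin{aligned}
T^{V}_\theta(r,x)&=\mathbf 1\{r_1>\theta\}(1-\alpha-\mathbf 1\{x>\theta\}),&&\theta\in A_1,\quad d=0,\\
T^{E}_\theta(r,x)&=T^V_\theta(r,x)\,|x-\theta|,&&\theta\in A_1,\quad d=1,\\
T^{ES}_\theta(r,x)&=\mathbf 1\{r_2\le\theta\}(L(r_1,x)-\theta),&&\theta\in A_2,\quad d=1.
\end{aligned}$$

VaR uses the first family, expectiles use the second, and (VaR, ES) uses the first and third. Each family is right-continuous in $\theta$ and satisfies $T_{c\theta}(cr,cx)=c^dT_\theta(r,x)$. The scores $T_\theta$ and their left limits $T_{\theta-}$ are called *elementary*.

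**Proposition 1** (Ehm et al., 2016; Ziegel et al., 2020). *For every $S\in\mathcal S$,*

$$\Delta_S(z)=\sum_{\text{families}}\left(\int\Delta_{T_\theta}(z)\,\mu(d\theta)+\int\Delta_{T_{\theta-}}(z)\,\mu'(d\theta)\right).\tag{2.4}$$

*The measures $\mu,\mu'$ of each family are finite on compact sets of thresholds. For $T^{ES}$ they are also finite on $[a,\infty)$, $a\in A_2$. All such measures occur. If $S$ is strict, then for some family $\mu+\mu'$ charges every open interval of thresholds.*

To check this version, including the conventions at jumps, write $G(r)-G(r')=\mu([r',r))+\mu'((r',r])$ for $r'<r$, and do the same for $\phi'$. The steps $\mathbf 1\{\cdot>\theta\}$ and $\mathbf 1\{\cdot\ge\theta\}$ give $T_\theta$ and $T_{\theta-}$. Similarly, write $H'(r)=\kappa+\mu([r,\infty))+\mu'((r,\infty))$ with $\kappa\ge0$. The function $H=\min(\cdot,\theta)$ gives $T^{ES}_\theta$ or $T^{ES}_{\theta-}$, and $H(r)=\kappa r$ gives the VaR score $\kappa L$. Linearity of (2.1)–(2.3) yields (2.4).

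### 2.2 Homogeneous scoring functions

A *generator of degree $b$* is a score with exactly one non-zero measure in (2.4), of one of two types:

1. The measure is $|\theta|^{b-d-1}d\theta$ on a half-line $(0,\infty)$ or $(-\infty,0)$ of thresholds, and satisfies the finiteness conditions of Proposition 1.
2. The measure is the unit mass at $0$, where $0$ is a threshold and $b=d$.

Let $\mathcal H_b$ consist of the non-negative combinations of these generators with coefficients not all zero, and let $\mathcal H=\bigcup_b\mathcal H_b$. Then

$$\Delta_S(cz)=c^b\Delta_S(z),\qquad S\in\mathcal H_b.$$

The table lists the generators up to positive factors. We write $p_b(r)=(r^b-1)/b$, $p_0=\log$ and $r^\pm=\max(\pm r,0)$.

| Function | On $(0,\infty)$ | On $\mathbb R$, type 1 | On $\mathbb R$, type 2 |
|---|---|---|---|
| $G$ | $p_b$, any $b$ | $(r^+)^b,\ -(r^-)^b$; $b>0$ | $\mathbf 1\{r>0\},\ \mathbf 1\{r\ge0\}$; $b=0$ |
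| $\phi'$ | $p_{b-1}$, any $b$ | $(r^+)^{b-1},\ -(r^-)^{b-1}$; $b>1$ | $\mathbf 1\{r>0\},\ \mathbf 1\{r\ge0\}$; $b=1$ |
| $H'$ | $r^{b-1}$, $b<1$ | $(r^-)^{b-1}$; $b>1$ | $\mathbf 1\{r\le0\},\ \mathbf 1\{r<0\}$; $b=1$ |

On the domains they consider, the strict members of $\mathcal H$ are the scores found by Nolde and Ziegel (2017). The one addition is that at degree zero $G(0)$ may take any value between its one-sided limits.

### 2.3 Backtests and reversals

**Definition 1.** A *backtest* is a non-empty set $\mathcal G$ of samples, called *green*, on which the internal model passes. It is *unit-free* if $c\mathcal G=\mathcal G$ for all $c$ in some dense multiplicative subgroup $\Gamma$ of $(0,\infty)$. A score $S$ *supports* $\mathcal G$ if $\Delta_S(z)\le0$ for every $z\in\mathcal G$.

Invariance under the two factors $2$ and $3$ is enough. A backtest may depend on the order of the observations, and may be restricted to one sample size.

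Call a compact interval $I$ *admissible* if it contains $0$, and also contains $1$ when expectile or ES forecasts range over $\mathbb R$. In particular, $I=\{0\}$ is admissible for (VaR, ES) on $\mathbb R\times(0,\infty)$.

**Definition 2.** An *$I$-reversal* of $\mathcal G$ is a random sample $Z=CW$ with the following properties:

1. $W$ takes finitely many values, and $C>0$ satisfies $\mathbb E\,C^b<\infty$ for all $b\in I$.
2. $Z\in\mathcal G$ almost surely.
3. $\mathbb E\,\Delta_T(Z)>0$ for every elementary score $T$.

Independence of $C$ and $W$ is not required. The expectations are finite; see Appendix A. Property 3 says that the standard model dominates strictly at every threshold. It gives $\mathbb E\,\Delta_S(Z)>0$ for every non-zero $S\in\mathcal S$ for which Fubini's theorem applies to (2.4).

**Theorem 1.** *Let $\mathcal G$ be a unit-free backtest for VaR, an expectile or (VaR, ES), and let $I$ be admissible. Exactly one of the following holds.*

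1. *For some $b\in I$, a member of $\mathcal H_b$ supports $\mathcal G$.*
2. *$\mathcal G$ has an $I$-reversal.*

The next result involves no probability or integrability conditions.

**Definition 3.** A *pool* is a concatenation of finitely many green samples, with repetitions allowed. A *finite reversal* is a pool $w$ such that

$$\Delta_S(w)\ge0\ \text{ for all }S\in\mathcal S,\qquad \Delta_S(w)>0\ \text{ if $S$ is strict or }S\in\mathcal H.\tag{2.5}$$

A sample $z_0$ is *decisive* if for every sample $z$ there is $n\ge1$ with $z+n\cdot z_0\in\mathcal G$.

Thus a decisive sample is evidence which, repeated often enough, outweighs any fixed record.

**Theorem 2.** *A unit-free backtest $\mathcal G$ has a finite reversal if and only if both of the following hold.*

1. *No member of $\mathcal H$ supports $\mathcal G$.*
2. *Some pool $u$ satisfies $\Delta_S(u)>0$ for all $S\in\mathcal H_b$ and all sufficiently large $|b|$.*

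*The second condition holds whenever $\mathcal G$ has a decisive sample.*

### 2.4 Choice of the scoring function

We first return to backtests defined by an average score. Below we use Lemma 1(4), which provides a sample $z^M$ with $\Delta_S(z^M)>0$ for all $S\in\mathcal H$.

**Corollary 1.** *Let $S:A\times\mathbb R\to\mathbb R$ be any function, not equivalent to zero, such that $\Delta_S(z)\ge0$ whenever $\Delta_{S'}(z)\ge0$ for all $S'\in\mathcal S$. If the set $\{z:\Delta_S(z)<0\}$ is unit-free, then $S$ is equivalent to a member of $\mathcal H$.*

*Proof.* The set $\mathcal G=\{\Delta_S<0\}$ is non-empty, since exchanging the models changes the sign of $\Delta_S$. Any $z_0\in\mathcal G$ is decisive. Pools are green, so there is no finite reversal. By Theorem 2, some $S'\in\mathcal H$ supports $\mathcal G$.

Interpret negative numbers of copies by exchanging the models. For every sample $z$ and all integers $m,n$,

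$$m\Delta_S(z)+n\Delta_S(z_0)<0\quad\Longrightarrow\quad m\Delta_{S'}(z)+n\Delta_{S'}(z_0)\le0.$$

By density of rational directions, the second linear form in $(m,n)$ vanishes on the kernel of the first. Hence $\Delta_{S'}=\lambda\Delta_S$, where $\lambda=\Delta_{S'}(z_0)/\Delta_S(z_0)\ge0$. Evaluation at $z^M$ shows that $\lambda\neq0$. ∎

Every non-zero member of $\mathcal S$ with homogeneous score differences satisfies these hypotheses. Corollary 1 therefore contains the classification in Theorems C.1–C.3 of Nolde and Ziegel (2017), up to equivalence. Their restrictions on the degree and the domain for ES also extend to general backtests.

**Corollary 2.** *Let $\mathcal G$ be a unit-free backtest for (VaR, ES). Suppose it has a decisive sample in which the two models share their VaR forecasts and all ES forecasts are positive.*

1. *If $A_2=(0,\infty)$ and there is no finite reversal, then a strict score in $\mathcal H_b$, for some $b<1$, supports $\mathcal G$.*
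2. *If $A_2=(0,\infty)$ and there is no $\{0\}$-reversal, then $\mathcal G$ is supported by a score*
$$\log r_2+\frac{L(r_1,x)}{r_2}-1+S_G(r_1,x).$$
*Here $G=a\log$ with $a\ge0$ if $A_1=(0,\infty)$, and $G$ is an increasing function of the sign of its argument if $A_1=\mathbb R$.*
3. *If $A_2=\mathbb R$, then $\mathcal G$ has a finite reversal.*

*Proof.* Let $z_0$ be the decisive sample, and let $S\in\mathcal H$ support $\mathcal G$. Since some $z^M+n\cdot z_0$ is green, $\Delta_S(z_0)<0$. Every generator has score difference zero on $z_0$, except possibly $H'(r)=r^{b-1}$. This generator must therefore occur in $S$, which requires $A_2=(0,\infty)$ and $b<1$. Parts 1 and 3 now follow from Theorem 2, and part 2 from Theorem 1. ∎

Applying the theorems to $\mathcal G=\{cz:c>0\}$ gives the following description of dominance.

**Corollary 3.** *Let $z$ be a sample.*

1. *We have $\Delta_S(z)>0$ for all $S\in\mathcal H$ if and only if $c_1z+\dots+c_kz$ satisfies (2.5) for some $c_1,\dots,c_k>0$.*
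2. *Let $I$ be admissible. We have $\Delta_S(z)>0$ for all $S\in\mathcal H_b$, $b\in I$, if and only if some random $C>0$, with finite moments of all orders in $I$, satisfies $\mathbb E\,\Delta_T(Cz)>0$ for every elementary $T$.*

## 3 Illustrations

**Example 1 (every homogeneous score is needed).** Take $S\in\mathcal H_b$ and $\gamma>0$, and let $\delta_t$ be the daily score differences. The test of Diebold–Mariano type that passes when

$$\sum_t\delta_t<-\gamma\Big(\sum_t\delta_t^2\Big)^{1/2}$$

is unit-free and supported by $S$. Every $z$ with $\Delta_S(z)<0$ is decisive, and $n\cdot z$ is green for large $n$. By the proof of Corollary 1, the only supporting members of $\mathcal H$ are the positive multiples of $S$. Thus no ray of $\mathcal H$ can be omitted from the theorems. For admissible $I$, this test has an $I$-reversal exactly when $b\notin I$.

The remaining examples concern VaR with positive forecasts.

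**Example 2 (standardizing the data).** Divide each sample by its smallest forecast, and pass if the result has $\Delta_{S_G}<0$. Let $G$ be strictly increasing with values $0,1,4,5$ at $1,2,4,8$. This backtest is unit-free. The sample

$$z=\big((2,1,0),(2,4,0),(8,4,0)\big)$$

has score difference $-(1-\alpha)$, so $z$ and $2z$ are green. Yet for every strictly increasing $\tilde G$,

$$\Delta_{S_{\tilde G}}(z+2z)=(1-\alpha)\big(\tilde G(2)-\tilde G(1)+\tilde G(16)-\tilde G(8)\big)>0.$$

**Example 3 (one conversion factor is not enough).** The function $G(r)=\log_2r+\sin(2\pi\log_2r)/(4\pi)$ is strictly increasing, and $\Delta_{S_G}(2z)=\Delta_{S_G}(z)$ for all $z$. However, $S_G\notin\mathcal H$. Density of $\Gamma$ therefore cannot be dropped.

**Example 4 (condition 2 of Theorem 2 is not automatic).** Pass if the step function $\theta\mapsto\Delta_{T^V_\theta}(z)$ is not identically zero and its last non-zero value is negative. This rule is unit-free, and all pools are green, so it has no finite reversal. No $S\in\mathcal H$ supports it: the sample $(2,4,0)+n\cdot(2,1,0)$ is green, and has $\Delta_S>0$ for large $n$.

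## 4 Discussion

Homogeneous scores are a convenient way to obtain unit-free backtests, and the results above show that they are also unavoidable. A unit-free backtest without reversals can only be a more cautious version of the comparison made by one homogeneous score, possibly with a rule for ties. This holds however the data are standardized and whatever test statistic is used.

Theorem 1 also explains the role of the degree. Support by a score of degree $b$ protects against random scales with a finite $b$-th moment. Where $I=\{0\}$ is admissible, protection against all random scales is equivalent to support by a score of degree zero. This gives a reason for the score recommended by Nolde and Ziegel (2017) and Patton et al. (2019) that does not assume its degree in advance.

The reversals are worst-case constructions. We give no bound on the length of a finite reversal, and the argument for degree zero relies on heavy-tailed scales. How often particular backtests reverse on market data is a separate, empirical question.

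## References

Ehm, W., Gneiting, T., Jordan, A. and Krüger, F. (2016). Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings. *J. R. Stat. Soc. B* 78, 505–562.

Einsiedler, M., Mouat, R. and Tuncel, S. (2003). When does a submodule of $(\mathbb R[x_1,\dots,x_k])^n$ contain a positive element? *Monatsh. Math.* 140, 267–283.

Fissler, T. and Ziegel, J. F. (2016). Higher order elicitability and Osband's principle. *Ann. Statist.* 44, 1680–1707. Corrections in arXiv:1901.08826.

Fissler, T. and Ziegel, J. F. (2019). Order-sensitivity and equivariance of scoring functions. *Electron. J. Stat.* 13, 1166–1211.

Fissler, T. and Ziegel, J. F. (2021). On the elicitability of range value at risk. *Stat. Risk Model.* 38, 25–46.

Fissler, T., Ziegel, J. F. and Gneiting, T. (2016). Expected shortfall is jointly elicitable with value at risk: implications for backtesting. *Risk*. arXiv:1507.00244.

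Gneiting, T. (2011). Making and evaluating point forecasts. *J. Amer. Statist. Assoc.* 106, 746–762.

Hardy, G. H., Littlewood, J. E. and Pólya, G. (1952). *Inequalities*, 2nd ed. Cambridge University Press.

Mu, X., Pomatto, L., Strack, P. and Tamuz, O. (2024). Monotone additive statistics. *Econometrica* 92. arXiv:2102.00618.

Nolde, N. and Ziegel, J. F. (2017). Elicitability and backtesting: Perspectives for banking regulation. *Ann. Appl. Stat.* 11, 1833–1874. arXiv:1608.05498.

Patton, A. J., Ziegel, J. F. and Chen, R. (2019). Dynamic semiparametric models for expected shortfall (and Value-at-Risk). *J. Econometrics* 211, 388–413.

Pohle, M.-O., Resin, J., Lerch, S. and Bracher, J. (2026). Average first, then normalise: Pitfalls of relative scores in forecast evaluation. arXiv:2612.07524.

Pomatto, L., Strack, P. and Tamuz, O. (2020). Stochastic dominance under independent noise. *J. Polit. Econ.* 128, 1877–1900.

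Young, H. P. (1975). Social choice scoring functions. *SIAM J. Appl. Math.* 28, 824–838.

Ziegel, J. F., Krüger, F., Jordan, A. and Fasciati, F. (2020). Robust forecast evaluation of expected shortfall. *J. Financ. Econom.* 18, 95–120.

## Appendix A: Elementary scores on the logarithmic scale

For each family, and each sign $\sigma$ for which $\sigma(0,\infty)$ consists of thresholds, define the *curve*

$$F^z(t)=e^{-dt}\Delta_{T_{\sigma e^t}}(z),\qquad t\in\mathbb R.$$

There are at most four curves, indexed by $j$ when necessary. They satisfy

$$F^{z+z'}=F^z+F^{z'},\qquad F^{cz}(t)=F^z(t-\log c).\tag{A.1}$$

The lower end $t\to-\infty$ of a curve is called *open* if the threshold set is $\mathbb R$. The upper end $t\to\infty$ is *open* for the family $T^{ES}$ with $\sigma=1$. All other ends are *closed*. A number $b$ is *regular* for a curve if $b>d$ when its lower end is open, and $b<d$ when its upper end is open.

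**Lemma 1.**

1. *Each $F^z$ consists of finitely many pieces of the form $a+a'e^{-t}$, and equals one of its one-sided limits at every point. The two elementary score differences at $\sigma e^t$ are $e^{dt}F^z(t\pm)$.*
2. *Near a closed end, $F^z$ vanishes. At an open end, $e^{dt}F^z(t)\to\Delta_S(z)$ for some $S\in\mathcal H_d$ that does not depend on $z$.*
3. *The type 1 generators of degree $b$ correspond to the curves for which $b$ is regular, through the absolutely convergent integrals $\Delta_S(z)=\int e^{bt}F^z(t)\,dt$.*
4. *For every $M>1$ there is a sample $z^M$ whose curves are non-negative on $\mathbb R$ and positive on $(-\log M,\log M)$. Moreover, $\Delta_S(z^M)>0$ for all $S\in\mathcal H$.*

*Proof.* The function $\theta\mapsto\Delta_{T_\theta}(z)$ is right-continuous with finitely many pieces. These are constant if $d=0$ and affine if $d=1$. This gives part 1.

The same function vanishes below all forecasts. Above all forecasts it vanishes too, except for $T^{ES}$, where it equals $\Delta_L(z)$. Note that $L\in\mathcal H_1$. If $0$ is a threshold, the one-sided limits at $0$ are given by type 2 generators. This proves part 2. Part 3 follows by substituting $\theta=\sigma e^t$, since regularity is exactly the finiteness condition of Proposition 1.

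For part 4, put $m_i=-M$ if $A_i=\mathbb R$, and $m_i=1/M$ otherwise. For VaR and expectiles, take the single triple $(M,m_1,m_1)$. Its elementary score difference is $(1-\alpha)(\theta-m_1)^d$ on $[m_1,M)$ and zero elsewhere. For (VaR, ES), take the two triples

$$\big((M,M),(m_1,M),m_1\big),\qquad \big((m_2,M),(m_2,m_2),m_2\big).$$

The VaR family is as before, and the ES family gives

$$(M-m_1)\mathbf 1\{\theta\ge M\}+(\theta-m_2)\mathbf 1\{m_2\le\theta<M\}.$$

These formulas give the assertions about the curves, and positivity for generators of both types. ∎

By parts 1 and 2, a curve with a closed lower end is bounded, and every curve is bounded in absolute value by a multiple of $e^{-dt}$. If the lower end is open, then $d$ belongs to every admissible interval. Together with (A.1), this shows that the expectations in Definition 2 are finite.

## Appendix B: Proofs of the theorems

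We construct both kinds of reversal from the same ingredients. In Lemmas 2 and 3, either $I$ is admissible, or $I=\mathbb R$ and condition 2 of Theorem 2 holds. In both cases we assume that no member of $\mathcal H_b$, $b\in I$, supports $\mathcal G$.

Call a sample $w$ *positive at $b$* if $\Delta_S(w)>0$ for every $S\in\mathcal H_b$. It suffices to check the finitely many generators. Rescaling and concatenation preserve this property. Put $D=\{0,1\}\cap I$.

### B.1 Combining green samples

**Lemma 2.** *For every finite non-empty $B\subset I$, some pool is positive on $B$.*

*Proof.* Suppose first that $B=\{b\}$. If $\mathcal H_b$ is empty, any pool will do. Otherwise let $S_1,\dots,S_k$ be its generators, and consider the convex cone generated by

$$\big(\Delta_{S_1}(z),\dots,\Delta_{S_k}(z)\big),\qquad z\in\mathcal G.$$

If this cone missed the open positive orthant, separation would give a non-zero $\lambda\ge0$ such that $\sum_l\lambda_lS_l$ supports $\mathcal G$. Hence some finite positive combination lies in the open orthant. Perturbing its coefficients to rationals and clearing denominators gives the required pool.

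For larger $B$ use induction. Let $b^*=\max B$, let $u$ be a pool positive on $B\setminus\{b^*\}$, and let $v$ be a pool positive at $b^*$. Choose $K>0$ with $\Delta_S(u)+K\Delta_S(v)>0$ for all generators of degree $b^*$. Given $c\in\Gamma$, choose positive integers $m,n$ with $m/n\in[Kc^{-b^*},2Kc^{-b^*}]$. The pool $w=n\cdot u+m\cdot(cv)$ satisfies

$$\Delta_S(w)/n=\Delta_S(u)+(m/n)c^b\Delta_S(v),\qquad S\in\mathcal H_b.$$

This is positive for $b=b^*$. For the other $b\in B$ it tends to $\Delta_S(u)>0$ as $c\to\infty$. ∎

Let $w$ be positive on $D$. By Lemma 1(2), at every open end with $d\in I$,

$$F^w(t)\sim\kappa e^{-dt}\quad\text{for some }\kappa>0.\tag{B.1}$$

The only open end not covered is the upper end of the ES curve when $1\notin I$. In that case we call the curve *exceptional*. Its lower end is closed by admissibility, and every $b\in I$ is regular for it.

**Lemma 3.** *There exist $h>0$ with $e^h\in\Gamma$, pools $w_1,\dots,w_m$ positive on $D$, and series $P_{ij}(y)=\sum_{n\in\mathbb Z}a_{ijn}y^n$ with the following properties.*

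1. *$F_j^{w_i}\ge a_{ijn}$ on $[nh,(n+1)h)$.*
2. *$P_{ij}$ is a Laurent polynomial unless $j$ is exceptional. In that case $a_{ijn}=0$ for all sufficiently negative $n$, and $a_{ijn}=O(e^{-nh})$ as $n\to\infty$.*
3. *For every $b\in I$, some $i$ satisfies $P_{ij}(e^{bh})>0$ for all $j$. If $I=\mathbb R$, one can take $i=1$ for all sufficiently large $b$, and $i=2$ for all sufficiently negative $b$.*

*Proof.* For a pool $w$ positive on $D$, put $F_\tau=F^w\mathbf 1_{[-\tau,\tau]}$. For the exceptional curve, use $F^w\mathbf 1_{[-\tau,\infty)}$ instead. By (B.1), $F_\tau\le F^w$ for large $\tau$. Let $a_n$ be the infimum of $F_\tau$ on the cell $[nh,(n+1)h)$, and let $P(y)=\sum_na_ny^n$. These choices satisfy parts 1 and 2 for every $h$.

*Near a fixed degree.* Given $b\in I$, take $w$ positive on $D\cup\{b\}$. If $b$ is regular for a curve, then $\int e^{bt}F_\tau(t)\,dt$ has a positive limit as $\tau\to\infty$, by Lemma 1(3). Otherwise the curve is not exceptional, and (B.1) shows that the integral tends to $+\infty$. Fix a large $\tau$ for which all these integrals are positive.

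The function $F_\tau$ has finitely many discontinuities. Dominated convergence therefore gives

$$hP(e^{b'h})\longrightarrow\int e^{bt}F_\tau(t)\,dt>0\qquad\text{as }(h,b')\to(0,b).$$

For the exceptional curve, domination uses $b<1$. Thus this pool serves for all $b'$ in a neighbourhood of $b$ and all sufficiently small $h$.

*Near infinity, when $I=\mathbb R$.* Let $u$ be the pool in condition 2 of Theorem 2. For a curve with a closed upper end, $\int e^{bt}F^u(t)\,dt>0$ for all large $b$. Hence $F^u$ has a last piece that is not identically zero. Just before its right endpoint, this piece has a constant strict sign, which is the sign of the integral for large $b$. So there is $t_1$ such that $F^u\ge0$ on $[t_1,\infty)$ and $F^u$ is bounded away from zero on an interval starting at $t_1$.

Take a pool $v$ positive on $D$. Choose $c\in\Gamma$ so small that, for each of these curves, $F^{cv}$ vanishes on the corresponding $[t_1,\infty)$. For large $n$ the pool $w=u+n\cdot(cv)$ is positive on $D$. By (B.1), a curve of $w$ with an open upper end is eventually positive.

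Consequently, for each curve of $w$ we can fix $t_1$, a large $\tau$, and $\delta,\eta,K>0$ such that

$$|F_\tau|\le K,\qquad F_\tau\ge0\text{ on }[t_1,\infty),\qquad F_\tau\ge\eta\text{ on }[t_1,t_1+4\delta].$$

Let $h\le\delta$. The cells contained in $[t_1+\delta,t_1+4\delta]$ have total length at least $\delta$. A cell with $a_n<0$ meets $[-\tau,\tau]$ and has $nh<t_1$. Thus, for $b\ge0$,

$$hP(e^{bh})\ge e^{bt_1}\big(\eta\delta e^{b\delta}-2K(\tau+\delta)\big).$$

This is positive for all $b$ beyond a bound that does not depend on $h$. We take $w_1=w$.

The construction of $w_2$ is symmetric. It uses lower ends, large $c$, and the right endpoints of the cells. The last change only multiplies $P(e^{bh})$ by $e^{bh}$.

In either setting, the degrees still to be covered form a compact set. Finitely many of the neighbourhoods found above cover it. Since $\Gamma$ is dense, we can choose $h\in\log\Gamma$ positive and below all the resulting bounds. ∎

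**Lemma 4.** *Let the functions $P_{ij}$ be continuous on a compact interval $J\subset(0,\infty)$. Suppose that for every $y\in J$, some $i$ satisfies $P_{ij}(y)>0$ for all $j$. Then there are polynomials $Q_i$ with rational coefficients, positive on $(0,\infty)$, such that*

$$R_j:=\sum_iQ_iP_{ij}>0\quad\text{on }J\text{ for all }j.$$

*Proof.* Put $\chi_i=(\min_jP_{ij})^+$. Then $\sum_i\chi_i^2P_{ij}>0$ on $J$. Approximate $\chi_i$ uniformly by a rational polynomial $q_i$, and set $Q_i=q_i^2+\varepsilon$ for a small rational $\varepsilon>0$. ∎

Both proofs use the following consequence of (A.1) and Lemma 3. For weights $\pi_{in}\ge0$ for which the sums converge absolutely,

$$\sum_{i,n}\pi_{in}F_j^{e^{nh}w_i}(t)\ \ge\ \sum_{i,n}\pi_{in}a_{ij,l-n},\qquad t\in[lh,(l+1)h).\tag{B.2}$$

The bound holds term by term. It therefore also holds for right limits on this cell, and for left limits at $t\in(lh,(l+1)h]$.

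### B.2 Proof of Theorem 1

Suppose that $Z=CW$ is an $I$-reversal, and let $b\in I$. For a type 1 generator $S$ of degree $b$,

$$\mathbb E\int e^{bt}|F^Z(t)|\,dt=\mathbb E\Big[C^b\int e^{bt}|F^W(t)|\,dt\Big]<\infty.$$

Fubini's theorem gives $\mathbb E\,\Delta_S(Z)>0$. The same inequality holds for type 2 generators, which are elementary. Since $Z$ is green almost surely, no member of $\mathcal H_b$ supports $\mathcal G$. The alternatives are therefore exclusive.

Now suppose that the first alternative fails, and apply Lemma 3. By continuity, part 3 of that lemma remains true on an interval $[b_0,b_1]$ containing $I$ in its interior. If there is an exceptional curve, take $b_1<1$. Apply Lemma 4 with $J=[e^{b_0h},e^{b_1h}]$.

For $N\ge1$, define

$$\psi(s)=\log(e^{b_0hs}+e^{b_1hs}),\qquad k_n=e^{-N\psi(n/N)},\qquad y_n=e^{\psi'(n/N)}\in J.$$

We have $0\le\psi''\le K$ for a constant $K$. Taylor's formula gives

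$$k_{n-l}/k_n=y_n^l\,e^{-\rho_{nl}},\qquad 0\le\rho_{nl}\le Kl^2/N.$$

Let $f(y)=\sum_lf_ly^l$ be any of the functions $Q_i$ or $R_j$. Then

$$\Big|\frac1{k_n}\sum_lf_lk_{n-l}-f(y_n)\Big|\le\frac KN\sup_{y\in J}\sum_ll^2|f_l|y^l.$$

The supremum is finite by Lemma 3(2), and $\min_Jf>0$. For large $N$ we therefore have, for all $i,j,n$,

$$\pi_{in}:=\sum_lQ_{il}k_{n-l}>0,\qquad \sum_lR_{jl}k_{n-l}>0,\tag{B.3}$$

where $Q_{il}$ and $R_{jl}$ denote coefficients. Since $k_n\le\min(e^{-b_0hn},e^{-b_1hn})$, we also have

$$\sum_{i,n}\pi_{in}e^{bnh}<\infty,\qquad b\in I.\tag{B.4}$$

In particular the weights are summable, because $0\in I$.

Write $w_i=\sum_sz_{is}$ with green samples $z_{is}$. Draw $(i,s,n)$ with probability proportional to $\pi_{in}$, and set $W=z_{is}$ and $C=e^{nh}$. Then $Z=CW$ is green, and (B.4) gives the required moments.

By associativity of convolution of summable sequences, the right-hand side of (B.2) equals $\sum_pR_{jp}k_{l-p}$. This is positive by (B.3). Lemma 1(1) now gives $\mathbb E\,\Delta_T(Z)>0$ for every elementary $T$ with non-zero threshold.

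If $0$ is a threshold, its elementary scores lie in $\mathcal H_d$, and $d\in D$ by admissibility. Their expected differences are positive because every $w_i$ is positive on $D$. Thus $Z$ is an $I$-reversal. ∎

### B.3 Proof of Theorem 2

A finite reversal is positive at every degree, so both conditions are necessary.

Assume both conditions, and apply Lemma 3 with $I=\mathbb R$. There is no exceptional curve. Choose an integer $M\ge1$ such that, for all $j$,

$$P_{1j}>0\text{ on }[M,\infty),\qquad P_{2j}>0\text{ on }(0,1/M].$$

Apply Lemma 4 with $J=[1/(3M),3M]$. Then add $(y/(2M))^N$ to $Q_1$ and $(2My)^{-N}$ to $Q_2$. This replaces $R_j$ by

$$R_j(y)+\Big(\frac y{2M}\Big)^NP_{1j}(y)+(2My)^{-N}P_{2j}(y).\tag{B.5}$$

We claim that (B.5) is positive on $(0,\infty)$ for large $N$. The second term can be negative only for $y<M$, and the third only for $y>1/M$. Their negative parts therefore tend to zero uniformly on $J$, where $R_j>0$.

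On $[3M,\infty)$ there are $k\ge0$ and $\varepsilon>0$ with $P_{1j}(y)\ge\varepsilon y^{-k}$ and $|R_j(y)|+|P_{2j}(y)|\le y^k/\varepsilon$. For $N\ge2k$ we have there

$$\Big(\frac y{2M}\Big)^N\ge\Big(\frac32\Big)^{N-2k}\Big(\frac y{2M}\Big)^{2k}.$$

So the second term dominates for large $N$. The interval $(0,1/(3M)]$ is symmetric, and the claim follows.

We now have Laurent polynomials $Q_i$ with rational coefficients such that all $Q_i$ and all $R_j=\sum_iQ_iP_{ij}$ are positive on $(0,\infty)$. The theorem of Poincaré and Pólya states that if a real polynomial is positive on $[0,\infty)$, then its product with $(1+y)^p$ has non-negative coefficients for all large $p$ (Hardy et al., 1952, Theorem 56). After removing a power of $y$, it applies to each $Q_i$ and $R_j$.

Multiply all $Q_i$ by a common power of $1+y$ and a common denominator. Then $Q_i=\sum_n\pi_{in}y^n$ has non-negative integer coefficients, and each $R_j$ has non-negative coefficients, not all zero. Define the pool

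$$w=\sum_{i,n}\pi_{in}\cdot(e^{nh}w_i).$$

By (B.2), every curve of $w$ is non-negative, and is bounded away from zero on some cell. Also, $w$ is positive on $D=\{0,1\}$, which covers the elementary scores at threshold zero. Proposition 1 gives $\Delta_S(w)\ge0$ for all $S\in\mathcal S$, with strict inequality for strict scores and for generators of both types. Thus $w$ is a finite reversal.

Finally, let $z_0$ be decisive. Choose $M$ so large that, at each closed end, the curves of $z_0$ vanish for $|t|>\frac12\log M$. Some sample $u=z^M+n\cdot z_0$ is green.

A curve of $u$ with a closed upper end is non-negative on $(\frac12\log M,\infty)$ and positive on $(\frac12\log M,\log M)$. Hence $\int e^{bt}F^u(t)\,dt>0$ for all large $b$. For $b>1$, these integrals account for all generators of degree $b$. The same argument at the closed lower ends covers all sufficiently negative $b$. So $u$ satisfies condition 2. ∎
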